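# Optimal Relaxed and Unbiased Policy Gradients from a Constant Number of Rollouts for Discrete Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The Relaxed Policy Gradient (RPG) of Levy and Ermon differentiates action-averaged dynamics along a real trajectory, and their main theorem asserts that it is unbiased. We show that no estimator based on real trajectories has this property in general, and we determine what can be achieved instead. For smooth deterministic dynamics with finitely many actions and time step $\delta$, the worst-case mean squared error of RPG is at least of order $\delta$. The optimal error is $\Theta(\delta^2)$ with one rollout and $\Theta(\delta^4)$ with a sufficiently large constant number of rollouts. Further rollouts do not improve the rate. Unbiasedness can be recovered for the original, unrelaxed objective. For $C^s$ dynamics, a constant number of on-policy rollouts gives an exactly unbiased gradient with the optimal variance $\Theta(\delta^{s-1})$, without observing any derivative of the dynamics. The main tool is an interpolation theorem that requires no controllability assumption.

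## 1 Introduction

Policy gradient methods are often used to control physical systems through a few discrete actions applied at a high frequency. In this regime the variance of REINFORCE (Williams 1992) grows like $1/\delta$, where $\delta$ is the time step. Pathwise derivatives avoid this growth, but they cannot pass through a discrete action.

Levy and Ermon (2018), building on Munos (2006), address this by replacing each transition with its average under the policy. Their Theorem 3 states that a recursion along one sampled trajectory, using the state Jacobians of the dynamics, is unbiased for the gradient of this relaxed problem. However, the recursion is evaluated at sampled states, while the gradient depends on the relaxed states. The discrepancy creates a bias.

In this work, we replace that theorem by matching upper and lower bounds. Our contributions are the following.

- **The relaxed gradient.** With one rollout and its Jacobians, we reduce the mean squared error from order $\delta$ to $O(\delta^2)$. With a number of on-policy rollouts independent of $\delta$, we obtain $O(\delta^4)$, or $O(\delta^2)$ if only states are observed. All three rates are optimal.
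- **The true gradient.** A constant number of on-policy rollouts, with only states observed, gives an exactly unbiased estimator with variance $O(\delta^{s-1})$. This rate is optimal even among biased estimators that choose their actions adaptively and observe Jacobians. With a single rollout, unbiasedness forces variance $\Omega(1/\delta)$.
- **Estimation of the dynamics.** Every model of bounded $C^s$ norm that interpolates a constant number of rollouts predicts the on-policy velocity to within $O(\delta^{s/2})$. The dynamics need not be identifiable.

## 2 Related Work

The closest results are those of Munos (2006) and Levy and Ermon (2018). Munos proves almost sure consistency of a pathwise estimator as $\delta\to0$, and estimates the Jacobians by least squares. For diffusions, Jia, Ouyang and Zhang (2025) obtain bias $O(\delta)$ and bounded variance for the continuous-time gradient. Hernandez et al. (2026) analyze policy optimization in terms of a critic error, and Bastani (2020) studies sample complexity under small system noise. Alvo, Russo and Kanoria (2026) mix the two gradient types for hybrid action spaces, keeping a score function for the discrete part. To our knowledge, optimal rates in $\delta$ were not known for either of our targets.

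A second line of work lowers variance with a model-based control variate (Pankov 2018; Cheng, Yan and Boots 2019). Our unbiased estimator is an instance of the doubly robust gradient of Huang and Jiang (2020). Its form and its unbiasedness are due to them, as is the observation that a perfect model gives zero variance in a deterministic environment. Their variance formula takes the model error as given. We bound that error, count the rollouts needed to learn the model, and prove that the resulting rate is optimal.

Guarantees for system identification commonly assume controllability or excitation (Mania, Jordan and Recht 2020; Bakshi et al. 2023). We use the small-ball method (Mendelson 2015), and derive the required anti-concentration from smoothness and the randomness of the policy. We also borrow sum-up rounding (Sager, Bock and Diehl 2012), weak error expansions (Talay and Tubaro 1990), and the hidden-bump lower bound of Bakhvalov (1959). One step uses the trapezoidal rule, which also underlies second-order gradient estimators for discrete variables (Liu et al. 2023; He and Wu 2026).

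## 3 Background

**Notations and definitions.** The action set $\mathcal A$ is finite, the horizon is $T$, and $\delta=1/T$. Every rollout starts at $x_0=0\in\mathbf R^d$ and follows
$$x_{t+1}=f_{a_t}(x_t),\qquad f_a(x)=x+\delta b_a(x).$$
This covers Euler schemes and exact time-$\delta$ flows. Time dependence and running rewards can be included by adding coordinates. The policy $\pi_\phi(a|x)$ and the terminal reward $r$ are known, and $b$ is unknown.

We take $\phi$ in an open interval. For a vector parameter, the results apply to each coordinate with the same rollouts and the same fitted model.

Let $\|h\|_{C^k}$ be the largest supremum norm of a partial derivative of order at most $k$ of a component of $h$. For an integer $s\ge2$ and a constant $B\geq 2$, we assume
$$\|b_a\|_{C^s}\le B,\quad \|r\|_{C^s}\le B,\quad \|(x,\phi)\mapsto\pi_\phi(a|x)\|_{C^s}\le B,\quad \pi_\phi(a|x)\ge 1/B. \tag{1}$$
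The positive constants $c,C$ depend only on $d,s,B,|\mathcal A|$. All trajectories stay in a ball whose radius does not depend on $T$. Functions of polynomial growth are tacitly multiplied by a fixed smooth cutoff equal to $1$ near that ball.

With *state observations*, a rollout reveals its actions and states, and hence each $b_{a_t}(x_t)$. With *Jacobian observations*, it also reveals each $\nabla f_{a_t}(x_t)$. The latter is the information assumed in Levy and Ermon's theorem. A rollout is *on-policy* if $a_t\sim\pi_\phi(\cdot|x_t)$. We write $\mathbf P$ for its law and $\mathbf E_\phi$ for the corresponding expectation.

### 3.1 Score Function Estimator

The true objective is $J(\phi)=\mathbf E_\phi r(x_T)$. Set $\Sigma_t=\sum_{u\le t}\partial_\phi\log\pi_\phi(a_u|x_u)$. If $X$ is a function of $a_0,\dots,a_t$ and is differentiable in $\phi$, then
$$\partial_\phi\mathbf E_\phi X=\mathbf E_\phi[\partial_\phi X+X\Sigma_t],\qquad \|\Sigma_t\|_{L^4(\mathbf P)}\le C\delta^{-1/2}. \tag{2}$$
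The bound holds because $\Sigma_t$ is a martingale with bounded increments.

### 3.2 Relaxed Policy Gradient

The relaxed trajectory and objective are
$$\bar x_0=0,\qquad \bar x_{t+1}=\bar f(\bar x_t),\qquad \bar f(x)=\sum_a\pi_\phi(a|x)f_a(x),\qquad \bar J(\phi)=r(\bar x_T).$$
RPG outputs $\nabla r(x_T)\cdot z_T$, where $z_0=0$ and, along an on-policy rollout,
$$z_{t+1}=\nabla f_{a_t}(x_t)z_t+(x_{t+1}-x_t)\big(\partial_\phi\log\pi_\phi(a_t|x_t)+\nabla_x\log\pi_\phi(a_t|x_t)\cdot z_t\big).$$
This is the form in Levy and Ermon's algorithm. Their theorem has $x_{t+1}$ in place of the increment. The two forms agree when $T=1$.

## 4 Limits of the Relaxation

We first show that RPG is biased, and then bound the accuracy of arbitrary estimators. Throughout this section, $\mathcal A=\{-1,1\}$ and $\pi_\phi(a|x)\propto e^{a\phi}$ with $|\phi|<1$. The mean action is $\mu=\tanh\phi$.

### 4.1 Bias of RPG

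**Proposition 1.** *Let $d=1$, $b_a=a$ and $r(x)=x^2$. Then $\bar J'=2\mu(1-\mu^2)$, whereas RPG has mean $(1-\delta)\bar J'$. At $\phi=0$ its variance is $4\delta$.*

*Proof.* We have $\bar J=\mu^2$ and $z_T=\delta\sum_ta_t(a_t-\mu)=1-\mu x_T$. The output is therefore $2x_T(1-\mu x_T)$. Now use $\mathbf E x_T=\mu$ and $\operatorname{Var}x_T=\delta(1-\mu^2)$. ∎

Taking $T=1$ and $\phi\ne0$ contradicts the unbiasedness claim for both forms of the recursion. Moreover, the average of $m$ independent RPG estimates has worst-case mean squared error at least $c(\delta/m+\delta^2)$.

### 4.2 Theoretical Limits

In the next result, estimators may randomize and choose their actions adaptively. The *risk* is the largest mean squared error over all $\phi$ and all $b$ satisfying (1).

**Theorem 2 (Lower bounds).** *Let $d\ge4$, let $r$ be the last coordinate, and let $B$ and $T$ be sufficiently large in terms of $d$ and $s$.*

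*(a) With any number of rollouts, every estimator of $\bar J'$ has risk at least $c\delta^2$ under state observations and at least $c\delta^4$ under Jacobian observations. In neither case is there an unbiased estimator.*

*(b) With one rollout and Jacobian observations, every estimator of $\bar J'$ has risk at least $c\delta^2$.*

*(c) With $m$ rollouts and Jacobian observations, every estimator of $J'$ has risk at least $c\,\delta^{s-1}m^{-1-2s/(d-2)}$, provided $T\ge T_0(m,d,s)$.*

*(d) With one rollout and Jacobian observations, every unbiased estimator of $J'$ has risk at least $c/\delta$.*

*Proof.* See Appendix. ∎

The obstruction in (a) is geometric. All real trajectories can lie on a curved surface, from which averaging moves the relaxed trajectory by a distance of order $\delta$.

## 5 Interpolated Policy Gradient

We now attain each of these rates in $\delta$. We present the estimator of the relaxed gradient, then the guarantee on the fitted dynamics, and finally the extension to the true gradient.

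### 5.1 Estimator

Collect some rollouts, which we call *pilots*. A *fitted model* is any $\hat b$ with $\|\hat b_a\|_{C^s}\le B$ that agrees with all pilot observations, including Jacobians when these are available. One exists, since $b$ qualifies. Let $\bar J_{\hat b}$ be the relaxed objective of this model. Our estimator is its derivative $\bar J_{\hat b}'(\phi)$, computed by back-propagation with $\hat b$ held fixed.

When only one rollout is allowed, we choose its actions by sum-up rounding. Starting from $q_0=0\in\mathbf R^{\mathcal A}$, set
$$a_t\in\arg\max_a\{q_t(a)+\pi_\phi(a|x_t)\},\qquad q_{t+1}(a)=q_t(a)+\pi_\phi(a|x_t)-\mathbf 1_{a=a_t}. \tag{3}$$

**Theorem 3 (Optimal relaxed policy gradient).** *There is $n_0=n_0(d,s,B,|\mathcal A|)$ such that the following hold under (1), for every $T$ and every choice of fitted model.*

*(a) With the single pilot (3) and Jacobian observations, $|\bar J'_{\hat b}-\bar J'|^2\le C\delta^2$.*

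*(b) If $s\ge3$, then with $n_0$ independent on-policy pilots and state observations, $\mathbf E|\bar J'_{\hat b}-\bar J'|^2\le C\delta^2$.*

*(c) If $s\ge6$, then with $n_0$ independent on-policy pilots and Jacobian observations, $\mathbf E|\bar J'_{\hat b}-\bar J'|^2\le C\delta^4$.*

*Proof.* See Appendix. ∎

### 5.2 Estimation of the dynamics

On-policy states lie within about $\sqrt\delta$ of the relaxed trajectory. Over $\sqrt T$ consecutive steps, a $C^s$ function of the state is therefore a polynomial up to an error of order $\delta^{s/2}$. This suggests that boundedly many rollouts should suffice.

The difficulty is that the state distribution is discrete and may concentrate near an unknown lower-dimensional set, so the polynomial need not be identifiable. We show that its on-policy values are determined nonetheless.

Given pilots $(x^i_t,a^i_t)$, define
$$\mathcal H_a=\{h:\|h\|_{C^s}\le1,\ h(x^i_u)=0\text{ whenever }a^i_u=a\},\qquad \Lambda_t=\max_a\sup_{h\in\mathcal H_a}\|h(x_t)\|_{L^4(\mathbf P)}.$$
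The norm is taken over a fresh rollout, so $\Lambda_t$ is a function of the pilots.

**Theorem 4 (Interpolation bound).** *Under (1), there is $n_0=n_0(d,s,B,|\mathcal A|)$ such that, with at least $n_0$ independent on-policy pilots, $\mathbf E\Lambda_t^2\le C\delta^s$ for all $t<T$.*

*Proof.* See Appendix. ∎

Assumption (1) persists when $s$ is lowered. We take $n_0$ large enough for every order from $2$ to $s$.

### 5.3 Extension to the true objective

Let $\hat f_a(x)=x+\delta\hat b_a(x)$. Let $\hat V_t(x,\phi)$ be the expected terminal reward when $\pi_\phi$ is run in the unrelaxed model $\hat f$ from state $x$ at time $t$. On a fresh on-policy rollout of the real system, compute
$$\rho_t=\hat V_{t+1}(x_{t+1},\phi)-\hat V_{t+1}(\hat f_{a_t}(x_t),\phi),\qquad 
\hat g=\partial_\phi\hat V_0(0,\phi)+\sum_{t<T}\big(\partial_\phi\rho_t+\rho_t\Sigma_t\big). \tag{4}$$
This is the doubly robust gradient of Huang and Jiang (2020) for our fitted model.

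**Theorem 5 (Optimal unbiased policy gradient).** *Assume (1). Out of $m$ independent on-policy rollouts, use $n<m$ as pilots and average (4) over the others. The result is unbiased for $J'(\phi)$, and its variance is at most*

*(a) $C\delta^{s-1}/m$, with $n=n_0$ and state observations;*

*(b) $C\delta/m$, with $n=1$ and Jacobian observations.*

*Proof.* See Appendix. ∎

For $s\ge6$, the true gradient can thus be estimated from states alone more accurately than the relaxed gradient can be estimated from unlimited rollouts with Jacobians.

## 6 Practical Algorithm

One gradient evaluation consists of three steps.

1. Run the pilots and record $b_{a_t}(x_t)=(x_{t+1}-x_t)/\delta$, together with any available Jacobians.
2. For each action, fit a smooth interpolant $\hat b_a$.
3. For the relaxed objective, return $\bar J'_{\hat b}$. For the true objective, run fresh rollouts and return the average of (4).

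The proofs are unchanged if $\|\hat b_a\|_{C^s}$ is only bounded by a fixed multiple of $B$. For state observations, the algorithm of Fefferman and Klartag (2009) computes such an interpolant. Formula (4) is linear in the model values and their $\phi$-derivatives. These can therefore be replaced by independent Monte Carlo averages in the model without introducing bias or using real transitions. The added variance is inversely proportional to the number of simulations.

## 7 Limitations

**Limitations on the constants.** The constants $n_0$ and $C$ may be large. Our proof takes $n_0$ to be a multiple of $\binom{d+s-1}{d}$. We have not run experiments, and we do not claim that the smoothness thresholds $3$ and $6$ are minimal.

**Dependence on the number of rollouts.** Theorem 5(a) is optimal in $\delta$ for each fixed $m>n_0$. In $m$, a factor $m^{2s/(d-2)}$ separates it from the lower bound.

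**Limitations on the type of tasks.** We need deterministic dynamics, exact observations, smooth rewards and resets to a common initial state. The constants deteriorate as action probabilities approach zero, so the bounds are not uniform under annealing to a deterministic policy.

## 8 Discussion

The relaxed gradient cannot be estimated without bias from real trajectories, but it can be estimated far more accurately than RPG does. Its limiting error comes from the distance between the relaxed trajectory and the reachable states. The true gradient has no such obstruction, and each additional derivative of the dynamics gains a factor $\delta$ in variance. The smallest sufficient number of pilots and the sharp joint dependence on $m$ and $\delta$ remain open.

## Appendix

### A.1 Proof of Theorem 2

Write $\langle\psi\rangle=\delta\sum_{t<T}\psi(t\delta)$, which tends to $\int_0^1\psi$ for continuous $\psi$. Fix a smooth $\gamma\ge0$ with compact support in $(1/2,1)$ and integral $1$.

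Each system below has a clock $\tau_t=t\delta$ and an unknown function $G$ with $\|G\|_{C^s}\le2$. The actions matter only while $\tau<1/2$, after which the coordinate $u$ stays at a value $u^*$. The function $G$ matters only while $\tau>1/2$. Assumption (1) holds for large $B$.

**The relaxed gradient.** Fix a nonzero smooth $\beta$ with $0\le\beta\le1$ and compact support in $(0,1/2)$. Use coordinates $(\tau,u,v,y)$ with $r=y$, and keep any other coordinates at zero. For $j\in\{1,2\}$, let
$$b_a=\Big(1,\ a\beta(\tau),\ 2a\beta(\tau)u+\delta\beta(\tau)^2,\ \gamma(\tau)(v-u^2)^jG(u)\Big).$$
Every real trajectory satisfies $v=u^2$. On the relaxed trajectory, $v-u^2$ increases by $\delta^2\beta(t\delta)^2(1-\mu^2)$ at step $t$. Hence
$$\bar J=\langle\gamma\rangle\big(\delta\langle\beta^2\rangle(1-\mu^2)\big)^jG(\langle\beta\rangle\mu).$$

(a) Take $j=1$ for state observations and $j=2$ for Jacobian observations. The systems with $G\equiv1$ and $G\equiv-1$ give identical observations for every action sequence. At $\phi=1/2$, their gradients differ by at least $c\delta^j$. Both claims follow.

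(b) Take $j=1$, $\phi=0$ and $G(u)=\sin(u+\omega)$, with $\omega$ uniform on $[0,2\pi]$. Then $\bar J'=\delta\langle\gamma\rangle\langle\beta^2\rangle\langle\beta\rangle\cos\omega$.

The value $u^*\in[-1,1]$ is independent of $\omega$, and the observations depend on $\omega$ only through $\sin(u^*+\omega)$. The sign of $\cos(u^*+\omega)$ therefore remains uniform. Since
$$\cos\omega=\cos(u^*+\omega)\cos u^*+\sin(u^*+\omega)\sin u^*,$$
the expected posterior variance of $\cos\omega$ is at least $\frac12\cos^21$. This proves (b).

**The true gradient.** Let $n=d-2$. Use coordinates $(\tau,u,y)$ with $u\in\mathbf R^n$, and set
$$b_a=\big(1,\ a\beta(\tau),\ \gamma(\tau)G(u)\big).$$
Here $\beta_1,\dots,\beta_n\ge0$ are smooth, have disjoint compact supports in $(0,1/2)$, and satisfy $\int\beta_i^2=1$. At $\phi=0$,
$$J'=\langle\gamma\rangle\,\mathbf E\Big[G(u^*)\sum_ta_t\Big],\qquad u^*=\delta\sum_ta_t\beta(t\delta).$$
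For bounded continuous $H$, the multivariate central limit theorem and uniform integrability give
$$\sqrt\delta\,\mathbf E\Big[H(u^*/\sqrt\delta)\sum_ta_t\Big]\longrightarrow\mathbf E\Big[H(\zeta)\,\zeta\cdot\textstyle\int\beta\Big],\qquad\zeta\sim\mathcal N(0,I_n). \tag{5}$$

(c) Divide $[1,2]^n$ into $k^n$ equal cubes, where $k=\lceil(2m)^{1/n}\rceil$. Fix a nonzero smooth $\psi\ge0$ with compact support in the open unit cube and $\|\psi\|_{C^s}\le1$. Let $\psi_i$ be its copy rescaled to the $i$th cube. With independent uniform signs $\xi_i$, put
$$G(u)=(\sqrt\delta/k)^s\sum_i\xi_i\psi_i(u/\sqrt\delta).$$
Then $\|G\|_{C^s}\le1$. By (5), for large $T$ we have $J'=\sum_i\xi_iw_i$ with every $w_i\ge c\delta^{(s-1)/2}k^{-s-n}$.

Each rollout depends on at most one sign, which we may reveal to the estimator. After $m$ rollouts, at least $k^n/2$ signs remain conditionally independent and uniform. The posterior variance is thus at least $c\delta^{s-1}k^{-2s-n}$, which proves (c).

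(d) Let $\mathcal U$ be the finite set of possible values of $u^*$. Let $\dot p(u)$ be the derivative at $\phi=0$ of the on-policy probability of $u$. Consider functions $G$ that are constant near each point of $\mathcal U$. For a one-rollout estimator $\tilde g$, the quantity $\mathbf E[\tilde g\mathbf 1_{u^*=u}]$ depends on $G$ only through $G(u)$. Call it $A(u,G(u))$. Unbiasedness says that
$$\sum_uA(u,G(u))=\langle\gamma\rangle\sum_u\dot p(u)G(u).$$

Start from $G\equiv\kappa\in[0,1]$ and change its value by $\eta$ near a single $u\in\mathcal U$. This can be done with $\|G\|_{C^s}\le2$ whenever $|\eta|\le\eta_0$, for some $\eta_0>0$ independent of $\kappa$. It gives $A(u,\kappa+\eta)-A(u,\kappa)=\langle\gamma\rangle\dot p(u)\eta$. Summing such increments yields $A(u,1)-A(u,0)=\langle\gamma\rangle\dot p(u)$. Therefore
$$\mathbf E_{G\equiv0}|\tilde g|+\mathbf E_{G\equiv1}|\tilde g|\ge\langle\gamma\rangle\sum_u|\dot p(u)|\ge c\delta^{-1/2},$$
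where the last step applies (5) to a fixed bump on $[1,2]^n$. Both systems have $J'=0$, so one of them has mean squared error at least $c/\delta$. ∎

### A.2 Proof of Theorem 3

This proof uses Theorem 4, which is proved independently in A.3. For functions $h(x,\phi)$, define
$$U_ah=h(f_a(x),\phi),\qquad\Delta_a=U_a-\mathrm{Id},\qquad Mh=\sum_a\pi_\phi(a|x)U_ah,\qquad\bar Mh=h(\bar f(x),\phi).$$

**Lemma 6.** *For $0\le k\le s$, the operators $U_a$, $M$ and $\bar M$ have norm at most $1+C\delta$ on $C^k$. Thus any product of at most $T$ of them has norm at most $C$. For $1\le k\le s$, $\|\Delta_ah\|_{C^{k-1}}\le C\delta\|h\|_{C^k}$.*

*Proof.* For $|\alpha|\le k$, the chain rule gives $\partial^\alpha U_ah=U_a\partial^\alpha h+O(\delta\|h\|_{C^k})$, and similarly for $\bar M$. The bound on $\Delta_a$ then follows from the mean value theorem.

Since $Mh=h+\sum_a\pi_\phi(a|x)\Delta_ah$, the Leibniz rule gives
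$$\partial^\alpha Mh=\sum_a\pi_\phi(a|x)\partial^\alpha U_ah+\sum_a\sum_{0<\beta\le\alpha}\binom\alpha\beta\partial^\beta\pi_\phi(a|x)\,\partial^{\alpha-\beta}\Delta_ah.$$
The first sum is a convex combination, and the second is $O(\delta\|h\|_{C^k})$. ∎

The lemma also holds for any fitted model. For a function $w$ of $\phi$, write $[w]=|w(\phi)|+|w'(\phi)|$ at the current parameter, so that $[w_1w_2]\le[w_1][w_2]$. Applying Lemma 6 to the coordinate functions shows that $\phi\mapsto\bar x_t$ has $C^s$ norm at most $C$.

**Lemma 7.** *Let $t\le T$.*

*(i) If $s\ge3$, then $[\mathbf E_\phi h(x_t,\phi)-h(\bar x_t,\phi)]\le C\delta\|h\|_{C^3}$.*

*(ii) Let $s\ge5$. Suppose that, for every $\phi$, the function $h(\cdot,\phi)$ and its first two derivatives vanish at $\bar x_t$. Then $[\mathbf E_\phi h(x_t,\phi)]\le C\delta^2\|h\|_{C^5}$.*

*Proof.* Let $h_u=\bar M^{t-1-u}h$ and $v_a=(f_a-\bar f)/\delta$. As $\sum_a\pi_\phi(a|x)v_a=0$, Taylor's formula gives $(M-\bar M)h_u=\delta^2\Gamma_u$, where
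$$\Gamma_u(x,\phi)=\sum_a\pi_\phi(a|x)\int_0^1(1-\tau)\,D_x^2h_u(\bar f(x)+\tau\delta v_a,\phi)(v_a,v_a)\,d\tau.$$
By Lemma 6, $\|\Gamma_u\|_{C^{k-2}}\le C\|h\|_{C^k}$ for $2\le k\le s$. Telescoping $M^t-\bar M^t$ gives
$$\mathbf E_\phi h(x_t,\phi)-h(\bar x_t,\phi)=\delta^2\sum_{u<t}(M^u\Gamma_u)(0,\phi). \tag{6}$$
Lemma 6 with $k=1$ now proves (i).

In case (ii), $D_x^2h_u$ vanishes at $\bar x_{u+1}$ for every $\phi$. Expanding one order further,
$$\Gamma_u(\bar x_u,\phi)=\delta\sum_a\pi_\phi(a|\bar x_u)\int_0^1\frac{(1-\tau)^2}2D_x^3h_u(\bar x_{u+1}+\tau\delta v_a,\phi)(v_a,v_a,v_a)\,d\tau.$$
Thus $[\Gamma_u(\bar x_u,\phi)]\le C\delta\|h\|_{C^4}$. Applying (i) to $\Gamma_u$ gives $[(M^u\Gamma_u)(0,\phi)]\le C\delta\|h\|_{C^5}$. Substituting in (6) proves (ii). ∎

**Reduction to the model error.** Let $\hat W_t(x,\phi)$ be the terminal reward of the relaxed fitted model started from $x$ at time $t$. Then
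$$\bar J-\bar J_{\hat b}=\sum_{t<T}\big(\hat W_{t+1}(\bar x_{t+1},\phi)-\hat W_t(\bar x_t,\phi)\big)=\delta\sum_{t<T}\omega_t\cdot\sum_a\pi_\phi(a|\bar x_t)(b_a-\hat b_a)(\bar x_t).$$
Here $\omega_t$ is the average of $\nabla_x\hat W_{t+1}$ over the segment joining the true and fitted relaxed successors of $\bar x_t$. Lemma 6 gives $[\omega_t]\le C$. Hence
$$|\bar J'-\bar J'_{\hat b}|\le C\delta\sum_{t<T}\sum_a[(b_a-\hat b_a)(\bar x_t)]. \tag{7}$$
Fix $a$ and a component $g$ of $b_a-\hat b_a$, so that $\|g\|_{C^s}\le2B$. It remains to bound $[g(\bar x_t)]$. The function $g$ is held fixed when $\phi$ varies.

**Part (a).** In (3), the entries of $q_t$ sum to zero. The maximum defining $a_t$ is positive, so all entries stay above $-1$. They therefore stay at most $|\mathcal A|-1$. The entry of an unplayed action rises by at least $1/B$ per step, so no action is omitted for more than $B|\mathcal A|$ consecutive steps.

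Set $y_t=x_t+\delta\sum_{a'}q_t(a')b_{a'}(x_t)$. Then $|y_t-x_t|\le C\delta$, and (3) gives $y_{t+1}=\bar f(y_t)+O(\delta^2)$. Gronwall's inequality yields $|x_t-\bar x_t|\le C\delta$.

We may assume $T>B|\mathcal A|$, since otherwise the claim is trivial. Then each $\bar x_t$ is within $C\delta$ of a point where $g$ and $\nabla g$ vanish. So $[g(\bar x_t)]\le C\delta$, and (7) proves (a).

**Part (b).** Define $\Lambda_t$ with smoothness order $3$. Since $g/(2B)\in\mathcal H_a$, Lemma 7(i) and (2) give
$$[g(\bar x_t)]\le C\delta+[\mathbf E_\phi g(x_t)]\le C(\delta+\delta^{-1/2}\Lambda_t).$$
Theorem 4 gives $\mathbf E\Lambda_t^2\le C\delta^3$, and (7) proves (b).

**Part (c).** Define $\Lambda_t$ with smoothness order $5$. Now $g/(2B)$ and its first partial derivatives all belong to $\mathcal H_a$. Put $y=\bar x_t$ and consider the trapezoidal remainder
$$h(x,\phi)=g(x)-g(y)-\tfrac12(\nabla g(x)+\nabla g(y))\cdot(x-y).$$
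It has $C^5$ norm at most $C$, and it vanishes at $x=y$ together with its first two $x$-derivatives. For every $\phi$,
$$g(y)=\mathbf E_\phi\big(g(x_t)-\tfrac12\nabla g(x_t)\cdot(x_t-y)\big)-\tfrac12\nabla g(y)\cdot(\mathbf E_\phi x_t-y)-\mathbf E_\phi h(x_t,\phi).$$
We bound $[\,\cdot\,]$ of each term.

- The first is at most $C\delta^{-1/2}\Lambda_t$ by (2).
- For the second, the argument of (b) gives $[\nabla g(y)]\le C(\delta+\delta^{-1/2}\Lambda_t)$, and Lemma 7(i) gives $[\mathbf E_\phi x_t-y]\le C\delta$.
- The third is at most $C\delta^2$ by Lemma 7(ii).

Thus $[g(\bar x_t)]\le C(\delta^2+\delta^{-1/2}\Lambda_t)$. Since $\mathbf E\Lambda_t^2\le C\delta^5$, inequality (7) proves (c). ∎

### A.3 Proof of Theorem 4

Since $\Lambda_t\le1$, we may assume that $T$ exceeds any fixed constant. Set $\varepsilon=\delta^{s/2}$ and $L=\lfloor\sqrt T\rfloor$. We first pass to independent actions. We then show that one rollout detects any fixed function whose on-policy size is much larger than $\varepsilon$. A net argument makes this uniform over functions.

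#### Step 1: independent actions

Let $\mathbf Q$ be the law under which the actions are independent, with $a_t\sim p_t:=\pi_\phi(\cdot|\bar x_t)$, and the states follow the real dynamics. Put
$$e_t=x_t-\bar x_t,\qquad R=1+\delta^{-1/2}\max_t|e_t|,\qquad Z=d\mathbf P/d\mathbf Q.$$

**Lemma 8.** *Under both $\mathbf P$ and $\mathbf Q$, $\mathbf Ee^{cR^2}\le C$. There is a constant $\theta>0$ such that $\mathbf E_{\mathbf Q}Z^{1+\theta}\le C$.*

*Proof.* Under either law, $|e_{t+1}-e_t|\le C\delta$, and the conditional mean of this increment has norm at most $C\delta|e_t|$. By Gronwall's inequality, $\max_t|e_t|$ is at most $C$ times the maximum norm of the martingale part of $e$. The maximal Azuma–Hoeffding inequality proves the first claim.

Write $Z=\prod_t\ell_t$, where $\ell_t=\pi_\phi(a_t|x_t)/p_t(a_t)\in[1/B,B]$. Under $\mathbf Q$, $\ell_t$ has conditional mean $1$, and $|\ell_t-1|\le C|e_t|$. For $0\le\eta\le1$, Taylor's formula bounds the conditional mean of $\ell_t^{1+\eta}$ by $1+C_0\eta|e_t|^2$. As $\sum_{t<T}|e_t|^2\le R^2$, it follows that $\mathbf E_{\mathbf Q}(Z^{1+\eta}e^{-C_0\eta R^2})\le1$. Take $\eta=2\theta$. By Cauchy–Schwarz,
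$$\mathbf E_{\mathbf Q}Z^{1+\theta}=\mathbf E_{\mathbf P}Z^\theta\le\big(\mathbf E_{\mathbf P}Z^{2\theta}e^{-2C_0\theta R^2}\big)^{1/2}\big(\mathbf E_{\mathbf P}e^{2C_0\theta R^2}\big)^{1/2}.$$
The first factor is at most $1$, and the second is bounded for small $\theta$. ∎

#### Step 2: approximation by low degree

From now on, $\|\cdot\|_q$ is the $L^q(\mathbf Q)$ norm. A function has *degree less than $j$* if it is a sum of functions that each depend on fewer than $j$ actions. The *influence* $\operatorname{Inf}_iF$ is the minimum of $\|F-F'\|_2^2$ over all $F'$ that do not depend on $a_i$. Its square root is a seminorm.

We use three published facts about a function $G$ of degree less than $s$, valid because every $p_t(a)\ge1/B$. Expand $G$ in a product orthonormal basis whose one-coordinate bases contain $1$. Let $\tilde G$ be obtained by replacing the nonconstant one-coordinate basis functions with independent standard Gaussians. This preserves the $L^2$ norm.

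- *Hypercontractivity* (O'Donnell 2014, Chapter 10): $\|G\|_q\le C_q\|G\|_2$ for $q\ge2$.
- *Invariance* (Mossel, O'Donnell and Oleszkiewicz 2010, Theorem 3.18): if $\|G\|_2=1$ and all influences are at most $\eta$, then $|\mathbf E\Psi(G)-\mathbf E\Psi(\tilde G)|\le C\|\Psi'''\|_\infty\eta^{1/2}$ for every $\Psi\in C^3$.
- *Gaussian anti-concentration* (Carbery and Wright 2001): if $\|G\|_2=1$, then $\Pr(|\tilde G|\le v)\le Cv^{1/s}$.

Take a smooth $\Psi$ between the indicators of $[-v,v]$ and $[-2v,2v]$, with $|\Psi'''|\le Cv^{-3}$ and $v=\max(u,\eta^{1/8})$. The last two facts show that, if $G\ne0$ and $\max_i\operatorname{Inf}_iG\le\eta\|G\|_2^2$, then
$$\mathbf Q(|G|\le u\|G\|_2)\le C\big(u^{1/s}+\eta^{1/(8s)}\big). \tag{8}$$

**Lemma 9.** *If $\|h\|_{C^s}\le1$ and $t\le T$, there is $G(a_0,\dots,a_{t-1})$ of degree less than $s$ such that $\|h(x_t)-G\|_q\le C_q\varepsilon$ for all $q\ge2$. Consequently, $\|h(x_t)\|_q\le C_q(\|h(x_t)\|_2+\varepsilon)$.*

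*Proof.* We have $h(x_t)=(U_{a_0}\cdots U_{a_{t-1}}h)(0)$. Taking a difference in each of $s$ distinct actions replaces $s$ factors by operators $\Delta_a-\Delta_{a'}$. By Lemma 6, every such mixed difference is at most $C\delta^s$.

It therefore suffices to prove the following claim. If all mixed differences of order $j$ of a function $F$ are bounded by $\beta$, then some function of the same actions, of degree less than $j$, is within $C_{q,j}\beta T^{j/2}$ of $F$ in every $L^q$.

For $j=0$, take the zero function. For $j\ge1$, fix $a^\circ\in\mathcal A$ and write the martingale decomposition
$$F=\mathbf EF+\sum_u\sum_a(\mathbf 1_{a_u=a}-p_u(a))F_{u,a},$$
$$F_{u,a}=\mathbf E(F\mid a_{<u},a_u=a)-\mathbf E(F\mid a_{<u},a_u=a^\circ).$$
By independence, the mixed differences of order $j-1$ of $F_{u,a}$ are bounded by $\beta$. Replace each $F_{u,a}$ by its inductive approximation, a function of $a_{<u}$. The result has degree less than $j$. The error is a sum of at most $T$ martingale differences, each of $L^q$ norm $O(\beta T^{(j-1)/2})$. The Burkholder and Minkowski inequalities complete the induction.

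The last assertion of the lemma follows from hypercontractivity. ∎

#### Step 3: structure on short intervals

Call
$$Y_n=\sum_{j<s}\ \sum_{1\le i_1<\dots<i_j\le n}c_j(\alpha_{i_1},\dots,\alpha_{i_j})$$
a *word statistic* of $\alpha_1,\dots,\alpha_n\in\mathcal A$. The functions $c_j:\mathcal A^j\to\mathbf R$ are arbitrary.

We need an elementary norm equivalence. Let $\Omega\subset[0,1]^j$ be a fixed convex set with nonempty interior. For all large $n$ and all polynomials $w$ of degree at most $2s$,
$$\max_{[0,n]^j}|w|\le Cn^{-j}\sum_{i\in\mathbf Z^j\cap n\Omega}|w(i)|. \tag{9}$$
Indeed, after rescaling, the Riemann sums converge to the norm $\int_\Omega|w|$, uniformly on the unit sphere of this finite-dimensional space.

**Lemma 10.** *Let the $\alpha_i$ be i.i.d. with full support.*

*(i) The function $n\mapsto\mathbf EY_n^2$, $n\ge0$, is a polynomial of degree at most $2s-2$.*

*(ii) For $1\le i\le n$, $\operatorname{Inf}_iY_n\le C\,\mathbf EY_n^2/n$.*

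*Proof.* (i) Expand the square. The expectation of each term depends only on how its two index sets overlap and interleave. A pattern with $k\le2s-2$ distinct indices occurs $\binom nk$ times.

(ii) Let $\chi_0=1,\chi_1,\dots$ be an orthonormal basis for one coordinate, and expand each $c_l$ in it. Fix nonzero labels $k_1,\dots,k_j$. For $i_1<\dots<i_j$, let $w(i_1,\dots,i_j)$ be the coefficient of $\prod_l\chi_{k_l}(\alpha_{i_l})$ in $Y_n$.

Summing over the positions that carry $\chi_0$ shows that $w$ is a linear combination of products
$$\prod_{l=0}^j\binom{i_{l+1}-i_l-1}{n_l},\qquad i_0=0,\quad i_{j+1}=n+1,\quad\sum_ln_l<s.$$
So $w$ is a polynomial of degree less than $s$. Apply (9) to $w^2$ on the ordered simplex. At most $n^{j-1}$ tuples contain $i$, so they carry at most a fraction $C/n$ of $\sum w^2$.

By Parseval's identity, $\operatorname{Inf}_iY_n$ is the sum of squared coefficients over tuples containing $i$. Summing over labels proves (ii) for large $n$. For bounded $n$ it is trivial. ∎

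Two observations connect this lemma to the dynamics. Let $I=\{u_0,\dots,u_0+n-1\}$, with $n\le2L$.

First, let $\mathbf Q_I$ be obtained from $\mathbf Q$ by giving every action in $I$ the law $p_{u_0}$. Since $|p_u-p_{u_0}|\le CL\delta$ on $I$ and $L^2\delta\le1$,
$$c\le d\mathbf Q_I/d\mathbf Q\le C. \tag{10}$$
Hence $L^2$ norms under the two laws are comparable. By their definition as minima, so are influences.

Second, let $u_0+n\le t$ and $\|h\|_{C^s}\le1$. Denote the actions in $I$ by $\alpha_1,\dots,\alpha_n$, and put $\tilde h=U_{a_{u_0+n}}\cdots U_{a_{t-1}}h$. We use the discrete Chen–Fliess expansion
$$U_{\alpha_1}\cdots U_{\alpha_n}=\sum_{j<s}\sum_{i_1<\dots<i_j}\Delta_{\alpha_{i_1}}\cdots\Delta_{\alpha_{i_j}}+\sum_{i_1<\dots<i_s}\Delta_{\alpha_{i_1}}\cdots\Delta_{\alpha_{i_s}}U_{\alpha_{i_s+1}}\cdots U_{\alpha_n}.$$
Apply it to $\tilde h$ and evaluate at $x_{u_0}$. By Lemma 6, the last sum is at most $C(n\delta)^s\le C\varepsilon$. Therefore, for every action sequence,
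$$|h(x_t)-Y_n|\le C\varepsilon. \tag{11}$$
The coefficients $(\Delta_{w_1}\cdots\Delta_{w_j}\tilde h)(x_{u_0})$ of this word statistic depend only on the actions outside $I$. When $t=u_0+n$, we have $\tilde h=h$, so they depend only on $a_{<u_0}$ and not on $n$.

#### Step 4: detection by one rollout

Fix $a\in\mathcal A$ and a window $W=\{t_0,\dots,t_0+2L-1\}\subset\{0,\dots,T-1\}$. Every $t<T$ lies in such a window. Define a deterministic seminorm $N$ and a random seminorm $S$ by
$$N(h)^2=\frac1{2L}\sum_{t\in W}\|h(x_t)\|_2^2,\qquad S(h)^2=\frac1{2L}\sum_{t\in W}\mathbf 1_{a_t=a}\,h(x_t)^2.$$

**Lemma 11.** *Let $\|h\|_{C^s}\le1$ and $\kappa=1/(8s^2)$.*

*(i) $\max_{t\in W}\|h(x_t)\|_2\le C(N(h)+\varepsilon)$.*

*(ii) If $N(h)=\lambda\varepsilon$ with $\lambda\ge1$, then $\mathbf Q(S(h)\le2\sqrt\lambda\,\varepsilon)\le C\lambda^{-\kappa}$.*

*Proof.* Apply (11) with $u_0=t_0$ and $t=t_0+n$. Conditioning on $a_{<t_0}$, Lemma 10(i) shows that $\mathbf E_{\mathbf Q_W}Y_n^2$ is a polynomial in $n$ of degree at most $2s-2$. Let $W'$ be the second half of $W$. Using (9) with $\Omega=[1/2,1)$, together with (10) and (11), we get
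$$\max_{t\in W}\|h(x_t)\|_2^2\le C\Big(\frac1L\sum_{t\in W'}\|h(x_t)\|_2^2+\varepsilon^2\Big). \tag{12}$$
This proves (i).

For (ii), we may assume that $\lambda$ is large. Since $N(h)\le1$, we have $\lambda\le T^{s/2}$, and so $1/L\le2\lambda^{-1/s}$. By (12), the average of $\|h(x_t)\|_2^2$ over $W'$ is at least $c\lambda^2\varepsilon^2$. By (i), each term is at most $C\lambda^2\varepsilon^2$. Hence there is a deterministic set $\mathcal T\subset W'$, with $|\mathcal T|\ge cL$, on which $\|h(x_t)\|_2\ge c\lambda\varepsilon$.

Fix $t\in\mathcal T$ and let $F=h(x_t)$. As $t\ge L$, each $i<t$ belongs to an interval $I\subset\{0,\dots,t-1\}$ of length $L$. Under $\mathbf Q_I$, condition on the actions outside $I$ and apply (11) and Lemma 10(ii). Averaging, and returning to $\mathbf Q$ by (10), gives
$$\operatorname{Inf}_iF\le C(\|F\|_2^2/L+\varepsilon^2).$$
The approximation $G$ from Lemma 9 therefore satisfies
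$$\|G\|_2\ge c\lambda\varepsilon,\qquad\max_i\operatorname{Inf}_iG\le C(L^{-1}+\lambda^{-2})\|G\|_2^2\le C\lambda^{-1/s}\|G\|_2^2.$$
By (8) and Chebyshev's inequality,
$$\mathbf Q(|F|\le\lambda^{3/4}\varepsilon)\le\mathbf Q(|G|\le2\lambda^{3/4}\varepsilon)+\mathbf Q(|F-G|>\lambda^{3/4}\varepsilon)\le C\lambda^{-\kappa}.$$

By Markov's inequality, except with probability $C\lambda^{-\kappa}$, at most $|\mathcal T|/(4B)$ times in $\mathcal T$ have $|h(x_t)|\le\lambda^{3/4}\varepsilon$. By independence and Chebyshev's inequality, except with probability $C/L$, at least $|\mathcal T|/(2B)$ times in $\mathcal T$ have $a_t=a$. When both hold, $S(h)\ge c\lambda^{3/4}\varepsilon>2\sqrt\lambda\,\varepsilon$. ∎

#### Step 5: uniformity over interpolants

Take $n$ pilots, with corresponding quantities $S_i$ and $R_i$. Let $\mathcal V$ be the space of cut-off polynomials of degree less than $s$. Its dimension is $D=\binom{d+s-1}d$.

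For $h\in\mathcal H_a$, let $h^\circ\in\mathcal V$ be its Taylor polynomial at $\bar x_{t_0}$. Then $\|h^\circ\|_{C^s}\le C_1$ for a constant $C_1\ge1$. On every rollout, $|x_t-\bar x_{t_0}|\le CR\sqrt\delta$ for $t\in W$, so $|h(x_t)-h^\circ(x_t)|\le C_2R^s\varepsilon$. Since $S_i(h)=0$, the function $h^\circ/C_1$ belongs to
$$\mathcal K=\{v\in\mathcal V:\|v\|_{C^s}\le1,\ S_i(v)\le C_2R_i^s\varepsilon\text{ for all }i\le n\}.$$
Put $\Xi=\sup_{v\in\mathcal K}N(v)/\varepsilon$. By Lemma 8,
$$N(h)\le C(\Xi+1)\varepsilon\qquad\text{for all }h\in\mathcal H_a. \tag{13}$$

Let $p=(1+\theta)/\theta$ and $q=3p$. Fix $\lambda\ge1$. The deterministic set $\{v\in\mathcal V:\|v\|_{C^s}\le1,\ N(v)=\lambda\varepsilon\}$ contains a net of $N$-mesh $\lambda^{-q}\varepsilon$ with at most $(3\lambda^{q+1})^D$ points. Consider three events under $\mathbf Q^{\otimes n}$.

1. *Some pilot has $C_2R_i^s>\sqrt\lambda$.* By Lemma 8, this has probability at most $Cn\lambda^{-q}$.
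2. *Some pilot has $S_i(v)>\lambda^qN(v)$ for some $v\in\mathcal V$.* As $\mathbf Q$ has full support, $S_i$ vanishes on the kernel of $N$. For an $N$-orthonormal basis $(v_j)$ modulo that kernel, $S_i(v)^2\le N(v)^2\sum_jS_i(v_j)^2$. The last sum has mean at most $D$, so the event has probability at most $nD\lambda^{-2q}$.
3. *Some net point $v'$ has $S_i(v')\le2\sqrt\lambda\,\varepsilon$ for all $i$.* By Lemma 11(ii) and independence, this has probability at most $(3\lambda^{q+1})^D(C\lambda^{-\kappa})^n$.

Suppose that $\Xi>\lambda$. Scaling down an element of $\mathcal K$ gives $v\in\mathcal K$ with $N(v)=\lambda\varepsilon$. If the first two events fail, a nearest net point $v'$ satisfies $S_i(v')\le\sqrt\lambda\,\varepsilon+\varepsilon$ for every $i$. So the third event occurs.

Choose $n=n_0$ with $\kappa n_0\ge(q+1)D+q$. Then $\mathbf Q^{\otimes n_0}(\Xi>\lambda)\le C\lambda^{-q}$. Hölder's inequality and Lemma 8 give
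$$\mathbf P^{\otimes n_0}(\Xi>\lambda)\le\|Z\|_{1+\theta}^{n_0}\big(C\lambda^{-q}\big)^{1/p}\le C\lambda^{-3}.$$
Hence $\mathbf E\,\Xi^2\le C$ for on-policy pilots.

Finally, let $t\in W$ and $h\in\mathcal H_a$. Hölder's inequality, Lemma 9, Lemma 11(i) and (13) give
$$\|h(x_t)\|_{L^4(\mathbf P)}\le C\|h(x_t)\|_{4p}\le C(N(h)+\varepsilon)\le C(\Xi+1)\varepsilon.$$
Take the supremum over $h$, square, average over the pilots and sum over $a$. This yields $\mathbf E\Lambda_t^2\le C\varepsilon^2=C\delta^s$. Additional pilots only shrink $\mathcal H_a$. ∎

### A.4 Proof of Theorem 5

Condition on the pilots. By the Bellman equation of the model, $\hat V_{t+1}(\hat f_{a_t}(x_t),\phi)$ has conditional mean $\hat V_t(x_t,\phi)$ given the earlier actions. Since $\hat V_T=r$, telescoping gives, for every $\phi$,
$$J(\phi)=\hat V_0(0,\phi)+\sum_{t<T}\mathbf E_\phi\rho_t.$$
Differentiating with (2) shows that (4) is conditionally unbiased.

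Lemma 6 for the fitted model gives $\|\hat V_t\|_{C^2}\le C$. Therefore
$$|\rho_t|+|\partial_\phi\rho_t|\le C\delta\,|(b_{a_t}-\hat b_{a_t})(x_t)|.$$
Let $\mathcal E_t=\sum_a\|(b_a-\hat b_a)(x_t)\|_{L^4(\mathbf P)}$. By (2) and the Hölder and Minkowski inequalities,
$$\operatorname{Var}(\hat g\mid\text{pilots})\le C\Big(\delta^{1/2}\sum_{t<T}\mathcal E_t\Big)^2\le C\sum_{t<T}\mathcal E_t^2.$$
The conditional mean does not depend on the pilots. So the average over the $m-n$ remaining rollouts has variance at most
$$\frac C{m-n}\sum_{t<T}\mathbf E\,\mathcal E_t^2,\qquad\text{where } m-n\ge\frac m{n+1}. \tag{14}$$

(a) Each component of $(b_a-\hat b_a)/(2B)$ lies in $\mathcal H_a$. Theorem 4 gives $\mathbf E\,\mathcal E_t^2\le C\delta^s$, so (14) is at most $C\delta^{s-1}/m$.

(b) Fix $t$ and $a$. Let $\nu$ be the distance from $t$ to the nearest time at which the pilot plays $a$, with $\nu=T$ if there is none. Then $\Pr(\nu>j)\le(1-1/B)^j$. At the corresponding pilot state, $b_a-\hat b_a$ and its Jacobian vanish. Hence
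$$|(b_a-\hat b_a)(x_t)|\le C\big(\sqrt\delta\,(R+R_1)+\delta\nu\big)^2,$$
where $R$ and $R_1$ refer to the fresh rollout and the pilot. This bound is trivial when $\nu=T$. Lemma 8 now gives $\mathbf E\,\mathcal E_t^2\le C\delta^2$, so (14) is at most $C\delta/m$. ∎
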